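\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RN}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\lmax}{\ell_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

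\title{The Price of Partial Linearity in Sparse Signal Recovery From Measurement Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much accuracy is lost when a sparse signal is recovered from a noisy copy $Z$ and a filtered copy $Y$ by an estimator that is linear in $Y$. We show that the loss is governed by the leverages $\ell_i$ of the coefficients in the linear stage of the estimator. The separable partially linear minimum mean squared error (PLMMSE) estimator of Michaeli, Sigalov and Eldar exceeds the MMSE by an amount of order $\sum_i\ell_i$, and their non-separable estimator by an amount of order $\sum_i\ell_i^2$. We determine both leading constants. The bounds are uniform over all deterministic measurement matrices, all dimensions and all levels of the noise in $Y$, including zero, and they cover exactly sparse priors. We also show that the first-order loss is removed, at negligible cost, by weighting the linear correction with the slope of the shrinkage curve. For smooth two-component priors, we find the loss in every linear functional of the signal up to constant factors. As an application, we prove that the recursive PLMMSE tracker approaches the optimal nonlinear filter, uniformly in time, as the position measurements become noisier.
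\end{abstract}

\section{Introduction}

In Bayesian sparse recovery, the minimum mean squared error (MMSE) estimate is an average over exponentially many sparsity patterns. Practical methods therefore optimize over a smaller class of estimators. The error of such a method is often easy to compute. Its distance from the optimum is not, since the optimum is the very quantity that is out of reach.

One such class was proposed by Michaeli, Sigalov and Eldar \cite{MSE12} for a signal that is observed twice: through an orthogonal channel, which gives $Z$, and through an arbitrary linear channel, which gives $Y$. They derived the best estimator of the separable form $\bA Y+b(Z)$, called the partially linear MMSE (PLMMSE) estimator, and the best one of the form $\bA(Z)Y+b(Z)$. The former came close to far more expensive algorithms in their experiments, and they suggested that it should work well when $Y$ has a much lower signal to noise ratio (SNR) than $Z$. Our goal is to find how far each of the two estimators is from the MMSE, and which property of the channel decides this.

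Several lines of research bear on the question. Conditions for exact linearity of the MMSE estimator are given in \cite{AVR12}. At low SNR the MMSE can be expanded in a power series \cite{GWSV11}. {\O}stergaard and Zamir \cite{OZ11} used such an expansion to observe that, in a scalar channel with side information, a fixed linear gain is first-order optimal only if the conditional variance is constant. These expansions do not apply when the noise in $Y$ is weak. Limiting formulas for the MMSE are known for large Gaussian matrices \cite{RP19,BMDK20} and, under a high-temperature condition, for rotationally invariant ones \cite{LFSW24}. Conditional means are also known to be nearly linear given \emph{most} low-dimensional projections \cite{HL93,SL18}. Neither type of result applies to a prescribed blur or sampling pattern. The closest work that we know of for a prescribed matrix is the entropic central limit theorem of Bubeck and Ganguly \cite{BG18}, which extends \cite{ABBN04}. It bounds the distance of a projected product measure from the Gaussian in terms of the entries of the projection matrix. It requires a density with a spectral gap, which excludes sparse priors, and it gives an upper bound only.

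We show that the relevant quantities are the \emph{leverages} of the coefficients. These can be small even when $Y$ is noiseless. In terms of the leverages, we obtain the leading term of the loss of both estimators for every matrix, with remainders that do not depend on the dimensions or on the noise in $Y$. The scalar low-SNR laws thus turn out to hold at every SNR and for every matrix, once SNR is replaced by leverage.

Section~\ref{sec:model} describes the setting. Section~\ref{sec:main} contains the results on the total error, and Section~\ref{sec:func} treats individual linear functionals. In Section~\ref{sec:track} we turn to target tracking. All proofs are in the appendices.

\section{Partially Linear Estimators and Leverage}
\label{sec:model}

We write $\bA^\dag$ for the pseudo-inverse of a matrix, $|x|$ for the Euclidean norm of a vector, and $\|K\|_k=(\EE|K|^k)^{1/k}$ for a random variable (RV) $K$.

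In the model of \cite{MSE12}, the signal is $\bPsi W$ with a unitary dictionary $\bPsi$, and $Z$ is obtained through a multiple $\bG$ of an orthogonal matrix. After inverting $\bG\bPsi$ and absorbing $\bPsi$ into the other channel, the model reads
\begin{equation}\label{eq:model}
Y=\bH W+U,\qquad Z=W+V .
\end{equation}
Here $\bH\in\RN^{N\times M}$ is arbitrary, $U\sim\N(0,\sigma_U^2\bI)$ with $\sigma_U\geq0$, $V\sim\N(0,\sigma_V^2\bI)$ with $\sigma_V>0$, and $W,U,V$ are independent. The coefficients $W_i$ are independent with a common law $\mu$ of finite variance. Let $f(z)$, $v(z)$ and $\kappa(z)$ be the mean, variance and third central moment of $W_i$ given $Z_i=z$, and put $\bar v=\EE[v(Z_1)]$. We make two assumptions throughout.
\begin{itemize}
\item[(A1)] The prior has a Gaussian component: $\mu=p\,\N(\mu_1,\sigma_1^2)+(1-p)\nu$, where $0<p\leq 1$, $\sigma_1>0$ and $\nu$ is a probability law.
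\item[(A2)] The function $v$ is bounded and bounded away from zero.
\end{itemize}
The main example is the prior of \cite{MSE12},
\begin{equation}\label{eq:prior}
\mu=p\,\N(0,\sigma_1^2)+(1-p)\,\N(0,\sigma_2^2),\qquad 0<p<1,\quad 0\leq\sigma_2<\sigma_1,
\end{equation}
which is exactly sparse if $\sigma_2=0$. To check (A2), note that $v$ is continuous and positive. As $|z|\to\infty$, the posterior weight of the second component decays like $e^{-cz^2}$, while the distance between the two posterior means grows linearly. Hence $v(z)$ tends to $\sigma_0^2=\sigma_1^2\sigma_V^2/(\sigma_1^2+\sigma_V^2)$.

The functions $v$ and $\kappa$ are the second and third derivatives of $\theta\mapsto\log\int e^{\theta w-w^2/2\sigma_V^2}d\mu(w)$ at $\theta=z/\sigma_V^2$. This gives the familiar identity $v=\sigma_V^2f'$. It also shows that, unless $\mu$ is Gaussian, $\Var(v(Z_1))>0$ and $\EE[\kappa(Z_1)^2]>0$.

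With $f$ acting element-wise, the separable estimator of \cite[Theorem~2]{MSE12} is
\begin{equation}\label{eq:PL}
\hat W^{\rm PL}=f(Z)+\Delta,\qquad \Delta=\bA\,(Y-\bH f(Z)),\qquad \bA=\bar v\bH^T(\bar v\bH\bH^T+\sigma_U^2\bI)^\dag .
\end{equation}
The best estimator of the form $\bA(Z)Y+b(Z)$ is, by \cite[Theorem~1]{MSE12},
\begin{equation}\label{eq:CL}
\hat W^{\rm NS}=f(Z)+\bGa\bH^T(\bH\bGa\bH^T+\sigma_U^2\bI)^\dag(Y-\bH f(Z)),\qquad \bGa=\diag(v(Z_i)).
\end{equation}
This non-separable estimator requires solving a new linear system for each realization of $Z$. We measure the loss of an estimator by its excess mean squared error (MSE),
\begin{equation}
\Ex(\hat W)=\EE|W-\hat W|^2-\mathrm{MMSE}=\EE\big|\hat W-\EE[W|Y,Z]\big|^2 .
\end{equation}

The \emph{leverage} of the $i$th coefficient is $\ell_i=(\bA\bH)_{ii}\in[0,1]$. It is the fraction of the MSE of $f(Z_i)$ that the linear correction removes. We write
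\begin{equation}
L_k=\sum_{i=1}^M\ell_i^k,\qquad \lmax=\max_i\ell_i .
\end{equation}
Thus $L_1=\Tr(\bA\bH)\leq N$ is the effective number of measurements in $Y$, and $L_{k+1}\leq\lmax L_k$.

\emph{The constants implied by $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $\mu$ and $\sigma_V$. They never depend on $M$, $N$, $\bH$ or $\sigma_U$.}

\section{The Excess Error of Partially Linear Estimation}
\label{sec:main}

We start by introducing an estimator that lies between \eqref{eq:PL} and \eqref{eq:CL}. It keeps the fixed matrix $\bA$ and only reweights its output:
\begin{equation}\label{eq:RW}
\hat W_i^{\rm RW}=f(Z_i)+\frac{v(Z_i)}{\bar v}\,\Delta_i .
\end{equation}
The weight is proportional to the slope $f'(Z_i)$ of the shrinkage curve. One may therefore view \eqref{eq:RW} as a linearization of the second denoising step of a message passing scheme such as \cite{RSF19}. It costs a number of operations linear in $M$ beyond \eqref{eq:PL}.

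\begin{theorem}\label{thm:first}
For every $\bH$ and every $\sigma_U\geq0$,
\begin{equation}\label{eq:upper}
\Ex(\hat W^{\rm NS})\leq\Ex(\hat W^{\rm RW})\lesssim L_2 .
\end{equation}
Moreover,
\begin{align}
\mathrm{MMSE}&=M\bar v-\frac{\EE[v(Z_1)^2]}{\bar v}\,L_1+O(L_2),\label{eq:mmse}\\
\Ex(\hat W^{\rm PL})&=\frac{\Var(v(Z_1))}{\bar v}\,L_1+O(L_2).\label{eq:sep}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:first}.
\end{proof}

The first-order loss of the PLMMSE estimator is thus due entirely to separability. Linearity in $Y$ costs only a second-order term. Our next theorem identifies this term, together with the nonlinearity that is responsible for it.

\begin{theorem}\label{thm:second}
Suppose that $\mu$ is symmetric about zero and not Gaussian. Then, for every $\bH$ and every $\sigma_U\geq0$,
\begin{equation}\label{eq:second}
\Ex(\hat W^{\rm NS})=\left(\frac{\EE[\kappa(Z_1)^2]}{2\bar v^2}+O(\lmax^{1/18})\right)L_2
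\end{equation}
and
\begin{equation}\label{eq:lower}
\Ex(\hat W^{\rm NS})\gtrsim\sum_{i=1}^M\ell_i^2(1-\ell_i)^2 .
\end{equation}
The estimator with entries
\begin{equation}\label{eq:quad}
\hat W_i^{\rm NS}+\frac{\kappa(Z_i)}{2\bar v^2}\left(\Delta_i^2-\bar v\ell_i\right)
\end{equation}
has excess MSE $O(\lmax^{1/9}L_2)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:second}.
\end{proof}

In particular, whenever $\lmax\leq1/2$, the excess MSE of \eqref{eq:RW} is within a constant factor of the smallest that any partially linear estimator can have. We do not expect the exponents $1/18$ and $1/9$ to be optimal.

The idea behind both theorems is as follows. The coefficients drawn from the Gaussian component of the prior act as noise for the others. If everything else is revealed, then $Y$ becomes a scalar Gaussian channel for $W_i$, typically with an SNR of order $\ell_i$. Revealing this information changes the SNR by a constant factor, so that the usual oracle bound cannot yield the leading constants. We use it only to show that the posterior mean is close to a known subspace. Its position in that subspace is then fixed by the requirement that it reproduce the measurements. Splitting off a smooth component is a standard device in limit theorems (see, e.g., \cite{BC16}). The difficulty here is that the Gaussian coefficients may fail to cover some directions of $Y$, and this has to be controlled without a union bound over the dimension.

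We next look at a few special cases.

\paragraph{Noisy measurements}
If $\sigma_U>0$ and $H_i$ is the $i$th column of $\bH$, then $\ell_i\leq\bar v|H_i|^2/\sigma_U^2$. A low SNR per coefficient therefore suffices, however large the norm of $\bH$ may be. For $M=N=1$, the constants in \eqref{eq:mmse} and \eqref{eq:second} agree with those obtained from the scalar expansions of \cite{GWSV11,OZ11}.

\paragraph{Noiseless samples}
Let the dictionary be a normalized Hadamard matrix, and let $Y$ consist of any $N$ noiseless samples of the signal. Then $\ell_i=N/M$, and
\[
\mathrm{MMSE}=M\bar v-N\,\EE[v(Z_1)^2]/\bar v+O(N^2/M)
\]
for every choice of the sampling locations. The SNR of $Y$ is infinite, and yet for $N\ll M$ the estimator \eqref{eq:RW} extracts nearly all that $Y$ has to offer.

\paragraph{Very sparse signals}
The PLMMSE correction lowers the MSE by $\bar vL_1$. By \eqref{eq:mmse}, as $\lmax\to0$ this is a fraction $\bar v^2/\EE[v(Z_1)^2]$ of the best possible reduction. The fraction can be arbitrarily small. Indeed, take \eqref{eq:prior} with $\sigma_2=0$, and let $\pi(z)$ be the posterior probability that $W_1\neq0$. Then $\bar v\leq p\sigma_1^2$ and $v\geq\sigma_0^2\pi$. If $\sigma_1\geq\sigma_V$, Fatou's lemma gives $\EE[\pi(Z_1)^2]/p^2\to\infty$ as $p\to0$.

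\paragraph{Unknown noise distribution}
Suppose we only know that $U$ is independent of $(W,V)$ and has mean zero and covariance $\sigma_U^2\bI$. A partially linear estimator has the same MSE under all such laws, and the worst-case MSE of any estimator is at least the MMSE under the Gaussian law. Hence \eqref{eq:RW} is minimax up to $O(L_2)$. This differs from the minimax property in \cite[Theorem~3]{MSE12}, where the law of the signal is also allowed to vary.

\paragraph{Discrete priors}
Some smoothness of the prior is necessary. Let $W_i=\pm1$ with equal probability, let $\sigma_U=0$, and let $\bH$ be a single row whose entries lie in $[1,2]$ and are linearly independent over the rationals. Then $L_1=1$ and $L_2\leq4/M$. However, $Y$ determines $W$, so that the MMSE is zero and \eqref{eq:mmse} fails.

\section{Estimation of Linear Functionals}
\label{sec:func}

In some applications only one feature $c^TW$ of the signal is of interest. A bound on the total error says little about it. When both components of the prior are nondegenerate, the loss can be determined for each $c$ separately.

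\begin{theorem}\label{thm:func}
Let $\mu$ be given by \eqref{eq:prior} with $\sigma_2>0$. For $c\in\RN^M$, put $r=(\bI-\bA\bH)c$, and let $e^{\rm PL}(c)$ and $e^*(c)$ be the MSEs of $c^T\hat W^{\rm PL}$ and of $\EE[c^TW|Y,Z]$. Then, for every $\bH$, $\sigma_U\geq 0$ and $c$,
\begin{equation}\label{eq:func}
\sum_{i=1}^M\ell_ir_i^2\;\lesssim\; e^{\rm PL}(c)-e^*(c)\;\lesssim\;\sum_{i=1}^M\ell_ir_i^2\;\lesssim\;\lmax\,e^{\rm PL}(c).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:func}.
\end{proof}

The upper bound is proved by an integration by parts that is closely related to the choice of test fields in \cite{ABBN04,BG18}.

Unlike Theorems~\ref{thm:first} and~\ref{thm:second}, this upper bound is false for exactly sparse priors. Take $\sigma_2=0$, $Y=W_1+\epsilon W_2$ and $c=(0,1)^T$. Then $\sum_i\ell_ir_i^2\leq2\epsilon^2$ and $e^{\rm PL}(c)\to\bar v$ as $\epsilon\to0$. Now estimate $W_2$ by $Y/\epsilon$ if $|Y|\leq\epsilon^{3/4}$, and by $f(Z_2)$ otherwise. The event $W_1=0$ contributes $o(1)$ to the MSE of this rule, and the event $\{W_1\neq0,\,|Y|\leq\epsilon^{3/4}\}$ contributes $O(\epsilon^{1/4})$. Hence $e^*(c)\leq p\bar v+o(1)$.

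\section{Application to Target Tracking}
\label{sec:track}

In the tracking example of \cite{MSE12}, the position of a target obeys
\begin{equation}\label{eq:track}
X_k-2X_{k-1}+X_{k-2}=W_k,\qquad X_0=X_{-1}=0 .
\end{equation}
The accelerations $W_k$ follow \eqref{eq:prior} with $\sigma_2>0$, and one observes $Y_k=X_k+U_k$ and $Z_k=W_k+V_k$. At time $M$ this is the model \eqref{eq:model}, with $\bH$ the matrix of double summation. The PLMMSE estimate of the current state is computed in \cite{MSE12} by a scalar shrinkage followed by a single Kalman filter. The optimal filter mixes $2^M$ Kalman filters.

\begin{corollary}\label{cor:track}
In the model \eqref{eq:track} with $\sigma_U>0$, we have $\lmax\leq5(\bar v/\sigma_U^2)^{1/4}$ for every $M$. Consequently, there is a constant $C$, depending only on $\mu$ and $\sigma_V$, such that
\begin{equation}
e^*(c)\geq\big(1-C\sigma_U^{-1/2}\big)\,e^{\rm PL}(c)
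\end{equation}
at every time $M$ and for every linear functional $c^TW$ of the trajectory, including the current position and velocity.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

As in Section~\ref{sec:main}, it follows that the tracker is also minimax within the same factor when the law of the position noise is unknown. The principle that non-Gaussian driving noise averages out in a slow filter is due to Goggin \cite{G92}. Steady-state rates for a scalar first-order model, with non-Gaussian observation noise, were obtained in \cite{BG25}. Corollary~\ref{cor:track} incorporates the accelerometer, holds at all times, and covers smoothing as well as filtering.

\section{Conclusions}

We determined the leading term of the excess MSE of the two partially linear estimators, uniformly over all measurement matrices and all levels of the noise in $Y$. Separability costs a term of first order in the leverages, whose size is set by the fluctuations of the posterior variance. A diagonal reweighting removes it. Linearity itself costs a second-order term, whose size is set by the posterior third moment. Our constants depend on the prior and on $\sigma_V$, and we have not tracked this dependence. The expansions are informative when the leverages are small. When many leverages are of order one, the leading constants need not apply.

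\appendices

\section{Proof of Theorem~\ref{thm:first}}
\label{app:first}

\subsection{Normalization}

In all appendices but the last, the index $i$ ranges over $1,\dots,M$, and $j$ ranges over $1,\dots,M+N$ unless stated otherwise. Let $\xi_i=(W_i-f(Z_i))/\sqrt{\bar v}$, and write $U=\sigma_U(\xi_{M+1},\dots,\xi_{M+N})^T$ with independent standard Gaussian entries. Then $Y-\bH f(Z)=\bB\xi$, where $\bB=(\sqrt{\bar v}\bH\;\;\sigma_U\bI)$. Let $\bP$ be the orthogonal projection onto the row space of $\bB$, with columns $P_j$ and entries $P_{ij}$, and let $y=\bP\xi$. From \eqref{eq:PL},
\[
y_i=\Delta_i/\sqrt{\bar v},\qquad P_{ii}=|P_i|^2=\ell_i ,
\]
and $\bA\bH$ is the upper left block of $\bP$. Since $P_{ij}^2\leq\ell_i\ell_j\leq(\ell_i^2+\ell_j^2)/2$ for $i,j\leq M$,
\begin{equation}\label{eq:L3}
\sum_{i,j\leq M}P_{ij}^4\leq\sum_{i,j\leq M}P_{ij}^2\ell_i\ell_j\leq L_3 .
\end{equation}

The pairs $(Y,Z)$ and $(y,Z)$ determine each other. We write $\langle\cdot\rangle=\EE[\,\cdot\,|y,Z]$ and $m=\langle\xi\rangle$, and note that
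\begin{equation}\label{eq:consistent}
\bP m=y .
\end{equation}
Let $d_j=\EE[\xi_j^2|Z]$, $\gamma_j=\EE[\xi_j^3|Z]$ and $\bD=\diag(d_j)$. Thus $d_i=v(Z_i)/\bar v$ and $\gamma_i=\kappa(Z_i)/\bar v^{3/2}$, while $d_j=1$ and $\gamma_j=0$ for $j>M$. The estimators $\hat W^{\rm PL}$, $\hat W^{\rm RW}$, $\hat W^{\rm NS}$ and $\EE[W|Y,Z]$ equal $f(Z)$ plus $\sqrt{\bar v}$ times the first $M$ entries of
\begin{equation}\label{eq:four}
y,\qquad \bD y,\qquad \bD(\bP\bD\bP)^\dag y,\qquad m,
\end{equation}
respectively. Since $W_i-f(Z_i)=\EE[V_i|Z_i]-V_i$, the RVs $\xi_i$ and $\gamma_i$ have moments of all orders. The Marcinkiewicz--Zygmund inequality gives $\|y_i\|_k\lesssim\ell_i^{1/2}$ for each fixed $k$.

\subsection{The Gaussian part of the measurements}

Let $t_i=1/p$ if $W_i$ was drawn from the Gaussian component in (A1), and $t_i=0$ otherwise. Let $t_j=1$ for $j>M$, so that $\EE t_j=1$ for all $j$. Given $Z_i$ and $t_i=1/p$, the RV $W_i$ is Gaussian with variance $\sigma_0^2=\sigma_1^2\sigma_V^2/(\sigma_1^2+\sigma_V^2)$. Put $a=p\sigma_0^2/\bar v$, which lies in $(0,1]$ by the law of total variance. On an enlarged probability space,
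\begin{equation}
\xi_j=R_j+\sqrt{at_j}\,\zeta_j ,
\end{equation}
where $\zeta$ is a standard Gaussian vector independent of $(R,t,Z)$, and the variables belonging to different indices are independent. For $j>M$ we take $R_j\sim\N(0,1-a)$. Define
\begin{equation}
\eta=\sum_j\sqrt{t_j}\,\zeta_jP_j,\qquad \bS=\sum_jt_jP_jP_j^T,\qquad \bL=\bS-\bP=\sum_i(t_i-1)P_iP_i^T .
\end{equation}
Then $y=\bP R+\sqrt a\,\eta$. Given $(R,t,Z)$, the vector $\eta$ is $\N(0,\bS)$, and $\bS\preceq\bP/p$.

Expand the traces of $\bL^2$ and $\bL^4$. Only the terms in which every index occurs at least twice have nonzero mean. For $\bL^4$, their means are bounded multiples of $\ell_i^4$, $P_{ij}^2\ell_i\ell_j$ and $P_{ij}^4$ with $i,j\leq M$. By \eqref{eq:L3},
\begin{equation}\label{eq:traces}
\EE\,\Tr\bL^2\lesssim L_2,\qquad \EE\,\Tr\bL^4\lesssim L_3 .
\end{equation}

The matrix $\bS$ may be singular or badly conditioned. We therefore replace its inverse by the polynomial $2\bP-\bS$, and set
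\begin{equation}
u=a^{-1/2}(2\bP-\bS)\eta=a^{-1/2}(\bP-\bL)\eta .
\end{equation}
This vector lies in the range of $\bP$. Since $(1-x)^2(1+x)\lesssim1+x^4$,
\begin{equation}\label{eq:ubound}
\EE[u_i^2|t]\lesssim\ell_i+(\bL^4)_{ii}.
\end{equation}

\subsection{The channel seen by one coefficient}

Let
\[
\eta^{(i)}=\eta-\sqrt{t_i}\,\zeta_iP_i,\qquad \bS_i^-=\bS-t_iP_iP_i^T,\qquad \bS_i^+=\bS_i^-+P_iP_i^T/p .
\]
None of these depends on the variables with index $i$. Put $\bS_j^+=\bS$ for $j>M$. Let $q(\lambda)=(1-\lambda)^4/\lambda$ for $\lambda>0$ and $q(0)=0$, and define $\beta_j=P_j^Tq(\bS_j^+)P_j$. Since $\bS=\bS_j^+$ whenever $t_j\neq0$, we have $\EE\beta_j=\EE[t_jP_j^Tq(\bS)P_j]$. Summing over $j$ gives
\begin{equation}\label{eq:beta}
\sum_j\EE\beta_j=\EE\,\Tr\{\bS q(\bS)\}\leq\EE\,\Tr\bL^4\lesssim L_3 .
\end{equation}

If $P_i$ is in the range of $\bS_i^-$, let
\begin{equation}
g_i=a^{-1}P_i^T(\bS_i^-)^\dag P_i,\qquad \rho_i=a^{-1/2}P_i^T(\bS_i^-)^\dag\eta^{(i)} ,
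\end{equation}
so that $\rho_i\sim\N(0,g_i)$ given $(R,t,Z,\zeta_i)$. Otherwise let $g_i=\infty$. Put $\tilde\ell_i=P_i^T(\bS_i^+)^\dag P_i$. If $g_i=\infty$ then $\tilde\ell_i=p$. If $g_i<\infty$, the rank-one update formula gives
\begin{equation}\label{eq:SM}
\tilde\ell_i=\frac{ag_i}{1+ag_i/p},\qquad (\bS_i^+)^\dag P_i=(1-\tilde\ell_i/p)\,(\bS_i^-)^\dag P_i .
\end{equation}
In both cases $\min(g_i,1)\lesssim\tilde\ell_i$. Also, $\tilde\ell_i\leq2\ell_i+16\beta_i$, because $1/\lambda\leq2+16q(\lambda)$ for $\lambda>0$.

We call the index $i$ \emph{light} if $0<\ell_i\leq p/12$. For a light $i$, define the event $\Omega_i=\{16\beta_i\leq\ell_i\}$, which depends only on $(t_j)_{j\neq i}$. On this event $\tilde\ell_i\leq3\ell_i\leq p/4$. The preceding bounds give
\begin{equation}\label{eq:good}
g_i\leq4\ell_i/a\ \text{ on }\Omega_i,\qquad \ell_i+\min(g_i,1)\lesssim\beta_i\ \text{ on }\Omega_i^c .
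\end{equation}
Let $h_i=\langle1_{\Omega_i}(\rho_i^2-g_i)\rangle$ for light $i$, and $h_j=0$ for all other indices. By \eqref{eq:good}, $\|h_i\|_k\lesssim\ell_i$ for each fixed $k$. The main step of the proof is the following expansion.

\begin{lemma}\label{lem:main}
With the above notation,
\begin{align}
\sum_{i\ {\rm light}}\big\|\langle1_{\Omega_i}\rho_i-u_i\rangle\big\|_2^2&\lesssim L_3,\label{eq:key1}\\
\sum_j\big\|m_j-d_j\langle u_j\rangle-\tfrac12\gamma_jh_j\big\|_2^2&\lesssim L_3.\label{eq:key2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

\subsection{Completion of the proof}

Let $\varepsilon=m-\bD\langle u\rangle$. By \eqref{eq:key2} and the bound $\|\gamma_ih_i\|_2\lesssim\ell_i$, we have $\EE|\varepsilon|^2\lesssim L_2$. Multiplying by $\bP$, and using \eqref{eq:consistent} and $\bP u=u$, we get
\[
y-\langle u\rangle=\langle\bP(\bD-\bI)u\rangle+\bP\varepsilon .
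\]
Since $\bD$ is bounded and $\bS\preceq\bP/p$,
\[
\EE|\bP(\bD-\bI)u|^2\lesssim\EE|\bP(\bD-\bI)\eta|^2+\EE|\bL\eta|^2\lesssim\EE\,\Tr\{(\bP(\bD-\bI)\bP)^2\}+\EE\,\Tr\bL^2 .
\]
The first term on the right equals $\Var(d_1)L_2$, and the second is bounded in \eqref{eq:traces}. Hence
\begin{equation}\label{eq:uy}
\EE|\langle u\rangle-y|^2\lesssim L_2 ,
\end{equation}
and so $\EE|m-\bD y|^2\lesssim L_2$. By \eqref{eq:four}, this proves the second inequality in \eqref{eq:upper}. The first holds because \eqref{eq:RW} has the form $\bA(Z)Y+b(Z)$.

Finally, conditioning on $Z$ and using $\sum_{j\neq i}P_{ij}^2=\ell_i-\ell_i^2$, we find
\[
\EE(\xi_i-y_i)^2=1-\ell_i,\qquad \EE(\xi_i-d_iy_i)^2=1-\ell_i\,\EE d_1^2+\ell_i^2\,(\EE d_1^3-\EE d_1^2).
\]
Multiply by $\bar v$ and sum over $i$. The second identity and \eqref{eq:upper} give \eqref{eq:mmse}, and the first then gives \eqref{eq:sep}.

\section{Proof of Lemma~\ref{lem:main}}
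\label{app:lemma}

We first need a mean-square form of the low-SNR expansion for a scalar channel (compare \cite{GWSV11}). In the next lemma we fix $i$ and omit it from the notation.

\begin{lemma}\label{lem:scalar}
Let $\theta=g\xi+\rho$, where $g\geq0$ is a constant and $\rho\sim\N(0,g)$ is independent of $(\xi,t,\zeta,Z)$. Then $\|\EE[K|\theta,Z]\|_2^2\lesssim\min(g,1)$ for $K=\xi$ and for $K=\sqrt t\,\zeta$. If $g\leq1/a$, then also
\begin{equation}\label{eq:scalar}
\big\|\EE[\,\xi-d\rho-\tfrac12\gamma(\rho^2-g)\,|\,\theta,Z]\big\|_2\lesssim g^{3/2}.
\end{equation}
\end{lemma}
\begin{proof}
Realize $\theta$ as the value at time $g$ of $\theta_s=s\xi+B'_s$, where $B'$ is an independent Brownian motion. Let $\EE_s$ denote conditioning on $Z$ and on the path of $\theta$ up to time $s$. By Jensen's inequality, it suffices to prove the bounds with $\EE_g$ in place of $\EE[\,\cdot\,|\theta,Z]$.

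Let $c_k(s)$ be the $k$th cumulant of $\xi$ under $\EE_s$, so that $c_1(0)=0$, $c_2(0)=d$ and $c_3(0)=\gamma$. By the filtering equation \cite{FKK72}, the innovation $B_s=\theta_s-\int_0^sc_1$ is a Brownian motion, and $\mathrm{d}\EE_s[K]=\Cov_s(K,\xi)\,\mathrm{d}B_s$ for every function $K$ of $(\xi,t,\zeta)$ with finite moments. Both choices of $K$ in the lemma satisfy $\EE[K|Z]=0$ and $\EE K^2=1$. The first claim thus follows from the It\^o isometry. In particular, $\|c_1(s)\|_2\lesssim s^{1/2}$.

It\^o's formula gives
\[
\mathrm{d}c_1=c_2\,\mathrm{d}B,\qquad \mathrm{d}c_2=c_3\,\mathrm{d}B-c_2^2\,\mathrm{d}s,\qquad \mathrm{d}c_3=c_4\,\mathrm{d}B-3c_2c_3\,\mathrm{d}s .
\]
The moments of $c_1,\dots,c_4$ are bounded uniformly in $s$, by Jensen's inequality. Integrating the three equations from last to first, we obtain for $s\leq 1/a$
\[
\|c_3(s)-\gamma\|_2\lesssim s^{1/2},\qquad \|c_2(s)-d-\gamma B_s\|_2\lesssim s,\qquad \big\|c_1(s)-dB_s-\tfrac12\gamma(B_s^2-s)\big\|_2\lesssim s^{3/2}.
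\]
It remains to replace $B_g$ by $\rho$. We have $\rho-B_g=\int_0^g(c_1(s)-\xi)\,\mathrm{d}s$. Therefore $\|\EE_g[\rho]-B_g\|_2\lesssim g^{3/2}$ and $\|\rho-B_g\|_6\lesssim g$. The latter bound and H\"older's inequality give $\|\gamma(\rho^2-B_g^2)\|_2\lesssim g^{3/2}$. Since $d$ is bounded, \eqref{eq:scalar} follows.
\end{proof}

Let $\mathcal G_i$ be the $\sigma$-field generated by $y$, $Z$ and $(R_j,t_j)_{j\neq i}$. Given $(R_j,t_j,Z_j)_{j\neq i}$, observing $y$ amounts to observing $\xi_iP_i+\sqrt a\,\eta^{(i)}$, in which the second term is independent Gaussian noise. When $g_i<\infty$, the statistic $g_i\xi_i+\rho_i$ is sufficient for this observation. Hence Lemma~\ref{lem:scalar} applies, with $g=g_i$, to conditional expectations given $\mathcal G_i$. We will also use that $\|\langle K\rangle\|_2\leq\|\EE[K|\mathcal G_i]\|_2\leq\|K\|_2$ for every $K$.

\subsection{Proof of \eqref{eq:key1}}

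Let $i$ be light. In $\sqrt a\,u_i=P_i^T(2\bP-\bS)\eta$, substitute $\eta=\eta^{(i)}+\sqrt{t_i}\zeta_iP_i$ and $\bS=\bS_i^+-(1/p-t_i)P_iP_i^T$. Together with \eqref{eq:SM}, this gives on $\Omega_i$
\begin{align*}
\sqrt a\,(\rho_i-u_i)={}&\frac{\tilde\ell_i}{p}\sqrt a\,\rho_i+P_i^T\big((\bS_i^+)^\dag-2\bP+\bS_i^+\big)\eta^{(i)}\\
&-(1/p-t_i)\,\ell_i\,P_i^T\eta^{(i)}+\sqrt{t_i}\,\zeta_i\,\bL_{ii}-\ell_i\sqrt{t_i}\,\zeta_i .
\end{align*}
We multiply by $1_{\Omega_i}$ and bound the five terms in turn.
\begin{enumerate}
\item The first has second moment $O(\ell_i^3)$, by \eqref{eq:good} and $\tilde\ell_i\leq3\ell_i$.
\item The second has conditional variance at most $\beta_i$ given $t$, since $\bS_i^-\preceq\bS_i^+$ and $\lambda(1/\lambda-2+\lambda)^2=q(\lambda)$.
\item The third has second moment $O(\ell_i^3)$, since $\EE(P_i^T\eta^{(i)})^2\leq P_i^T\EE[\bS]P_i=\ell_i$.
\item The fourth has second moment at most $\EE[\bL_{ii}^2]/p\lesssim\sum_{j\leq M}P_{ij}^4$.
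\item The conditional expectation of the fifth given $\mathcal G_i$ has second moment $O(\ell_i^3)$, by Lemma~\ref{lem:scalar} and \eqref{eq:good}.
\end{enumerate}
On the complementary event, \eqref{eq:ubound} and \eqref{eq:good} give $\EE[1_{\Omega_i^c}u_i^2]\lesssim\EE\beta_i+\EE(\bL^4)_{ii}$. Summing over $i$, and using \eqref{eq:L3}, \eqref{eq:traces} and \eqref{eq:beta}, we obtain \eqref{eq:key1}.

\subsection{Proof of \eqref{eq:key2}}

For a light $i$, the RV inside the norm in \eqref{eq:key2} is the result of applying $\langle\cdot\rangle$ to
\[
1_{\Omega_i}\big(\xi_i-d_i\rho_i-\tfrac12\gamma_i(\rho_i^2-g_i)\big)+1_{\Omega_i^c}\,\xi_i+d_i\,(1_{\Omega_i}\rho_i-u_i).
\]
We condition the first two terms on $\mathcal G_i$. By Lemma~\ref{lem:scalar} and \eqref{eq:good}, their second moments become $O(\ell_i^3)$ and $O(\EE\beta_i)$. The third term is covered by \eqref{eq:key1}, as $d_i$ is a bounded function of $Z$.

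If $\ell_i=0$, then $P_i=0$ and $m_i=u_i=0$. If $\ell_i>p/12$, then by \eqref{eq:ubound} the $i$th summand is $O(1+\EE(\bL^4)_{ii})=O(\ell_i^3+\EE(\bL^4)_{ii})$.

Finally, let $j>M$. The centered Gaussian RV $\zeta_j-\sqrt a\,\xi_j$ is uncorrelated with $\xi_j$, and hence independent of $(\xi,Z)$. Thus $m_j=a^{-1/2}\langle\zeta_j\rangle$. Moreover, $\EE[\zeta_j|R,t,Z,\eta]=P_j^T\bS^\dag\eta$. It follows that
\[
m_j-\langle u_j\rangle=a^{-1/2}\big\langle P_j^T(\bS^\dag-2\bP+\bS)\eta\big\rangle ,
\]
whose second moment is at most $\EE\beta_j/a$. Summing all the cases by means of \eqref{eq:traces} and \eqref{eq:beta} proves \eqref{eq:key2}.

\section{Proof of Theorem~\ref{thm:second}}
\label{app:second}

Let $w_i=\frac12\gamma_i(y_i^2-\ell_i)$, and $w_j=0$ for $j>M$. The correction in \eqref{eq:quad} is $\sqrt{\bar v}\,w_i$, and $\EE|w|^2\lesssim L_2$. If $\lmax>p/12$, then \eqref{eq:second} and the claim about \eqref{eq:quad} follow from Theorem~\ref{thm:first}. In the next two subsections we may therefore assume that every $i$ with $\ell_i>0$ is light.

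\subsection{Identification of $h_i$}

Fix a light $i$. Let $e=P_i/\sqrt{\ell_i}$, $x=e^Ty=y_i/\sqrt{\ell_i}$ and $\omega=(y-xe,Z)$, so that $(x,\omega)$ is equivalent to $(y,Z)$. Put $\bar\rho=\rho_i/\sqrt{\ell_i}$ and $\bar g=g_i/\ell_i$, and recall that $\bar g\leq4/a$ on $\Omega_i$. Define
\[
\delta_i=\|\langle1_{\Omega_i}\bar\rho\rangle-x\|_2+\PP(\Omega_i^c)^{1/2}.
\]
Then $\delta_i\lesssim1$. By \eqref{eq:key1}, \eqref{eq:uy}, \eqref{eq:good} and \eqref{eq:beta},
\begin{equation}\label{eq:delta}
\sum_{i\ {\rm light}}\ell_i\delta_i^2\lesssim L_2 .
\end{equation}

Given $(R,t,Z,\zeta_i)$, the vector $y$ is Gaussian with covariance $a\bS_i^-$. On $\Omega_i$, the range of this matrix contains $e$. The formula for the likelihood ratio of a Gaussian shift thus gives, for every bounded measurable $\phi$,
\begin{equation}\label{eq:shift}
F_\phi(s):=\EE[1_{\Omega_i}\phi(x+s,\omega)]=\EE\big[1_{\Omega_i}\exp(s\bar\rho-s^2\bar g/2)\,\phi(x,\omega)\big].
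\end{equation}
In particular, $F_\phi'(0)=\EE[1_{\Omega_i}\bar\rho\,\phi]$ and $F_\phi''(0)=\EE[h_i\phi]/\ell_i$. Applying \eqref{eq:shift} to translates of $\phi$ shows that $\sup_s|F_\phi'''(s)|\lesssim\sup|\phi|$.

Let $x^\circ$ be a standard Gaussian RV independent of $\omega$. For a continuous $\phi$ with $|\phi|\leq1$, Stein's equation
\[
\partial_x\psi(x,\omega)-x\,\psi(x,\omega)=\phi(x,\omega)-\EE[\phi(x^\circ,\omega)|\omega]
\]
has a solution with $|\psi|\leq\sqrt{2\pi}$ and $|\partial_x\psi|\leq4$ \cite[Lemma~2.4]{CGS11}. Computing $F_\psi'(0)$ from both sides of \eqref{eq:shift} gives $\EE[1_{\Omega_i}\partial_x\psi]=\EE[\langle1_{\Omega_i}\bar\rho\rangle\psi]$. Hence $|\EE[\partial_x\psi-x\psi]|\lesssim\delta_i$. It follows that the total variation distance between the laws of $(x,\omega)$ and $(x^\circ,\omega)$ is $O(\delta_i)$.

Now let $\phi$ be measurable with $|\phi|\leq1$, and let $Q(s)=F_\phi(s)-\EE[\phi(x^\circ+s,\omega)]$. We have shown that $\sup|Q|\lesssim\delta_i$, and also $\sup|Q'''|\lesssim1$. The Landau--Kolmogorov inequality $\sup|Q''|\lesssim(\sup|Q|)^{1/3}(\sup|Q'''|)^{2/3}$ yields
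\[
\big|\EE[h_i\phi]/\ell_i-\EE[((x^\circ)^2-1)\phi(x^\circ,\omega)]\big|=|Q''(0)|\lesssim\delta_i^{1/3}.
\]
Replacing $x^\circ$ by $x$ changes the second expectation by $O(\delta_i^{1/2})$. This follows from the total variation bound and the Cauchy--Schwarz inequality, since $\EE x^4\lesssim1$. Taking $\phi$ to be the sign of $K=h_i/\ell_i-(x^2-1)$, we conclude that $\EE|K|\lesssim\delta_i^{1/3}$. All moments of $K$ and $\gamma_i$ are $O(1)$, so H\"older's inequality gives
\[
\EE[\gamma_i^2K^2]\leq(\EE|K|)^{2/3}(\EE[\gamma_i^6K^4])^{1/3}\lesssim\delta_i^{2/9}.
\]
By H\"older's inequality for sums and \eqref{eq:delta},
\begin{equation}\label{eq:hw}
\sum_i\big\|\tfrac12\gamma_ih_i-w_i\big\|_2^2\lesssim\sum_{i\ {\rm light}}\ell_i^2\delta_i^{2/9}\leq L_2^{8/9}\Big(\sum_{i\ {\rm light}}\ell_i^2\delta_i^2\Big)^{1/9}\lesssim\lmax^{1/9}L_2 .
\end{equation}

\subsection{The leading term}

Let $w_i'=\frac12\gamma_i((y_i-\ell_i\xi_i)^2-\ell_i)$, and $w'_j=0$ for $j>M$. Then $\EE|w-w'|^2\lesssim L_3$. Note that $y_i-\ell_i\xi_i=\sum_{j\neq i}P_{ij}\xi_j$ is independent of $(\xi_i,Z_i)$.

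Since $\mu$ is symmetric, $v$ is even and $\kappa$ is odd. Hence $\EE[\gamma_i]=\EE[\gamma_i\xi_i]=\EE[\gamma_i\xi_i^2]=0$. For $j\neq i$, the product $w_i'w_j'$ is $\gamma_i$ times a quadratic polynomial in $\xi_i$ whose coefficients are independent of $(\xi_i,Z_i)$. Thus $\EE[w_i'w_j']=0$, and $\EE|\bP w'|^2=\sum_i\ell_i\EE(w_i')^2\lesssim L_3$. Furthermore, the formula for the fourth moment of an independent sum gives
\[
\EE(w_i')^2=\tfrac12\,\EE[\gamma_1^2]\,\ell_i^2+O\Big(\ell_i^3+\sum_{j\leq M}P_{ij}^4\Big),
\]
because the $\xi_j$ with $j>M$ have zero fourth cumulant. Using \eqref{eq:L3}, we obtain
\begin{equation}\label{eq:w}
\EE|\bP w|^2\lesssim L_3,\qquad \EE|w|^2=\big(\tfrac12\EE[\gamma_1^2]+O(\lmax^{1/2})\big)L_2 .
\end{equation}

Let $\bJ=\bI-\bD(\bP\bD\bP)^\dag$. By (A2), its operator norm is $O(1)$. It satisfies $\bJ\bD\bP=0$ and $\bI-\bJ=(\bI-\bJ)\bP$. By \eqref{eq:consistent} and \eqref{eq:four}, the vector $\EE[W|Y,Z]-\hat W^{\rm NS}$ consists of the first $M$ entries of $\sqrt{\bar v}\,\bJ m$. From \eqref{eq:key2} and \eqref{eq:hw}, we have $m=\bD\langle u\rangle+w+\varepsilon'$ with $\EE|\varepsilon'|^2\lesssim\lmax^{1/9}L_2$. Since $\langle u\rangle$ lies in the range of $\bP$,
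\[
\bJ m-w=\bJ\varepsilon'-(\bI-\bJ)\bP w ,
\]
and so $\EE|\bJ m-w|^2\lesssim\lmax^{1/9}L_2$. This proves the claim about \eqref{eq:quad}. Combining it with \eqref{eq:w} and the Cauchy--Schwarz inequality gives \eqref{eq:second}, because $\bar v\,\EE[\gamma_1^2]=\EE[\kappa(Z_1)^2]/\bar v^2$.

\subsection{The lower bound}

Here the leverages are arbitrary. The RV $\phi=\gamma_iy_i^2$ is a function of $(y,Z)$, and $\|\phi\|_2\lesssim\ell_i$. Conditioning on $Z$, we get
\[
\EE[(\bJ m)_i\,\phi]=\EE[(\bJ\xi)_i\,\phi]=\sum_jP_{ij}^2\,\EE[J_{ij}\gamma_i\gamma_j]=\ell_i^2\,\EE[J_{ii}\gamma_i^2].
\]
The terms with $j\neq i$ vanish because reversing the sign of $Z_i$ preserves the law of $Z$, leaves $\bJ$ unchanged and reverses the sign of $\gamma_i$. Now $d_iJ_{ii}$ is the MSE, given $Z$, of the best linear estimate of $\xi_i$ from $y$. With $e_i$ the $i$th unit vector, this means that
\[
d_iJ_{ii}=\min_{b}\,(e_i-\bP b)^T\bD\,(e_i-\bP b)\gtrsim\min_b|e_i-\bP b|^2=1-\ell_i .
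\]
Since $d_i\lesssim 1$ and $\EE[\gamma_1^2]>0$, the Cauchy--Schwarz inequality yields $\|(\bJ m)_i\|_2\gtrsim\ell_i(1-\ell_i)$. Squaring and summing proves \eqref{eq:lower}.

\section{Proof of Theorem~\ref{thm:func}}
\label{app:func}

Pad $c$ with $N$ zeros and let $\tilde r=(\bI-\bP)c$. The first $M$ entries of $\tilde r$ form the vector $r$. The error of $c^T\hat W^{\rm PL}$ is $\sqrt{\bar v}\,\tilde r^T\xi$, so that
\[
e^{\rm PL}(c)=\bar v|\tilde r|^2\geq\bar v|r|^2,\qquad e^{\rm PL}(c)-e^*(c)=\bar v\,\|\langle\tilde r^T\xi\rangle\|_2^2 .
\]
The first relation gives the last inequality in \eqref{eq:func}.

We will twice use the following fact. Suppose that $K_i$, $K_i'$ and $K_j''$ are centered, have variance $O(1)$, and depend only on the variables with their own index. Then
\begin{equation}\label{eq:chaos}
\Big\|\sum_ir_i\ell_iK_i+\sum_i\sum_{j\neq i}r_iP_{ij}K_i'K_j''\Big\|_2^2\lesssim\sum_i\sum_jr_i^2P_{ij}^2=\sum_i\ell_ir_i^2 .
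\end{equation}
Indeed, all the terms are orthogonal, except possibly the pairs with indices $(i,j)$ and $(j,i)$.

For the lower bound, take $\phi=\sum_ir_i(d_i-1)y_i$, which is a function of $(y,Z)$. By \eqref{eq:chaos}, $\|\phi\|_2^2\lesssim\sum_i\ell_ir_i^2$. Also,
\[
\EE[\tilde r^T\xi\,\phi]=\sum_i\sum_jr_iP_{ij}\tilde r_j\,\EE[(d_i-1)d_j]=\Var(d_1)\sum_i\ell_ir_i^2 .
\]
Since $\Var(d_1)>0$, the lower bound follows from the Cauchy--Schwarz inequality.

For the upper bound, note that the density of $\mu$ is that of $\N(0,\sigma_1^2)$ times a factor whose logarithm is bounded and Lipschitz. Hence the density $\pi_z$ of $\xi_i$ given $Z_i=z$ is a Gaussian density of variance $\sigma_0^2/\bar v$ times such a factor, uniformly in $z$. The center of this Gaussian is bounded in $z$, because $\pi_z$ has mean zero. Define the Stein kernel and the score by
\[
\tau(x,z)=\frac{\int_x^\infty s\,\pi_z(s)\,\mathrm ds}{\pi_z(x)}=-\frac{\int_{-\infty}^xs\,\pi_z(s)\,\mathrm ds}{\pi_z(x)},\qquad \chi(x,z)=-\frac{\pi_z'(x)}{\pi_z(x)} .
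\]
Comparing with the Gaussian density, by the first expression for $x\geq0$ and the second for $x<0$, shows that $\tau$ is bounded. Also, $|\chi(x,z)|\lesssim1+|x|$. Put $\tau_i=\tau(\xi_i,Z_i)$ and $\chi_i=\chi(\xi_i,Z_i)$, and let $\tau_j=1$ and $\chi_j=\xi_j$ for $j>M$. Then $\EE\tau_j=1$ and $\EE\chi_j=0$.

Let $\phi$ be a smooth, compactly supported function of $(y,Z)$, and let $\partial_j$ denote differentiation in $\xi_j$ with $Z$ held fixed. Integration by parts gives $\EE[\xi_j\phi]=\EE[\tau_j\partial_j\phi]$ and $\EE[\chi_j\phi]=\EE[\partial_j\phi]$. Both identities hold conditionally on $Z$ and on the other entries of $\xi$. Since $\phi$ depends on $\xi$ only through $\bP\xi$, we have $\nabla\phi=\bP\nabla\phi$ and $\tilde r^T\nabla\phi=0$. Therefore
\begin{align*}
\EE[\tilde r^T\xi\,\phi]&=\sum_ir_i\,\EE[(\tau_i-1)\partial_i\phi]=\sum_i\sum_jr_iP_{ij}\,\EE[(\tau_i-1)\partial_j\phi]\\
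&=\EE\Big[\Big(\sum_ir_i\ell_i(\xi_i-\chi_i)+\sum_i\sum_{j\neq i}r_iP_{ij}(\tau_i-1)\chi_j\Big)\phi\Big].
\end{align*}
Such $\phi$ are dense among the square-integrable functions of $(y,Z)$. The upper bound thus follows from \eqref{eq:chaos}.

\section{Proof of Corollary~\ref{cor:track}}
\label{app:track}

Let $b=\sigma_U^2/\bar v$. Since $\bH$ is invertible, $\bA\bH=(\bI+b\bH^{-1}\bH^{-T})^{-1}$. Extend $x\in\RN^M$ by zeros to a sequence $(x_k)_{k\geq1}$, and let $x_k'=x_{k+1}-x_k$. By \eqref{eq:track}, $\bH^{-T}x=x''$. Hence
\begin{equation}\label{eq:var}
\ell_i=\max_{x\neq0}\frac{x_i^2}{|x|^2+b|x''|^2}.
\end{equation}
Telescoping gives $x_i^2\leq2|x||x'|$ and $(x_1')^2\leq2|x'||x''|$. Summation by parts then gives
\[
|x'|^2=-x_1x_1'-\sum_{k\geq1}x_{k+1}x_k''\leq2|x'|\sqrt{|x||x''|}+|x||x''| ,
\]
so that $|x'|\leq(1+\sqrt2)\sqrt{|x||x''|}$. By the weighted arithmetic--geometric mean inequality,
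\[
x_i^2\leq5|x|^{3/2}|x''|^{1/2}\leq5b^{-1/4}\big(|x|^2+b|x''|^2\big).
\]
Substituting in \eqref{eq:var} proves the bound on $\lmax$. The second claim follows from Theorem~\ref{thm:func}.

\begin{thebibliography}{99}

\bibitem{MSE12}
T.~Michaeli, D.~Sigalov, and Y.~C. Eldar, ``Partially linear estimation with application to sparse signal recovery from measurement pairs,'' arXiv:1103.5639, 2011.

\bibitem{AVR12}
E.~Akyol, K.~Viswanatha, and K.~Rose, ``On conditions for linearity of optimal estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{GWSV11}
D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{OZ11}
J.~{\O}stergaard and R.~Zamir, ``Incremental refinement using a Gaussian test channel,'' arXiv:1105.4989, 2011.

\bibitem{RP19}
G.~Reeves and H.~D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

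\bibitem{BMDK20}
J.~Barbier, N.~Macris, M.~Dia, and F.~Krzakala, ``Mutual information and optimality of approximate message-passing in random linear estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

\bibitem{LFSW24}
Y.~Li, Z.~Fan, S.~Sen, and Y.~Wu, ``Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.

\bibitem{HL93}
P.~Hall and K.-C. Li, ``On almost linearity of low dimensional projections from high dimensional data,'' \emph{Ann. Statist.}, vol.~21, 1993.

\bibitem{SL18}
L.~Steinberger and H.~Leeb, ``On conditional moments of high-dimensional random vectors given lower-dimensional projections,'' \emph{Bernoulli}, vol.~24, 2018.

\bibitem{BG18}
S.~Bubeck and S.~Ganguly, ``Entropic CLT and phase transition in high-dimensional Wishart matrices,'' \emph{Int. Math. Res. Not.}, 2018; arXiv:1509.03258.

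\bibitem{ABBN04}
S.~Artstein, K.~Ball, F.~Barthe, and A.~Naor, ``On the rate of convergence in the entropic central limit theorem,'' \emph{Probab. Theory Related Fields}, vol.~129, 2004.

\bibitem{RSF19}
S.~Rangan, P.~Schniter, and A.~K. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{BC16}
V.~Bally and L.~Caramellino, ``Asymptotic development for the CLT in total variation distance,'' \emph{Bernoulli}, vol.~22, 2016.

\bibitem{G92}
E.~M. Goggin, ``Convergence of filters with applications to the Kalman--Bucy case,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.

\bibitem{BG25}
I.~Banerjee and I.~Gurvich, ``Goggin's corrected Kalman filter: Guarantees and filtering regimes,'' arXiv:2502.14053, 2025.

\bibitem{FKK72}
M.~Fujisaki, G.~Kallianpur, and H.~Kunita, ``Stochastic differential equations for the non linear filtering problem,'' \emph{Osaka J. Math.}, vol.~9, 1972.

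\bibitem{CGS11}
L.~H.~Y. Chen, L.~Goldstein, and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\end{thebibliography}

\end{document}
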